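\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\elim}{\operatorname{elim}}
\newcommand{\iml}{\operatorname{iml}}
\newcommand{\snr}{\operatorname{snr}}
\newcommand{\edge}[3]{\xrightarrow{#1,\,#2}#3}

\title{On the Derivation of Complete Reasons for Decision Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{complete reason} for a decision is a formula whose prime implicants and prime implicates are the sufficient and necessary reasons for that decision. Darwiche and Ji (2022) proved that decision graphs with many classes, discrete features and nested repeated tests have closed-form complete reasons which are monotone, $\vee$-decomposable and of linear size. Their proof develops laws for moving a quantifier through a circuit. We give a short proof of the full result which needs no such laws. The complete reason has a clause for each instance of another class, the closed form has a clause for each path to another class, and the clause of a path is the smallest among the clauses of the instances that follow it. The same clauses show that necessary reasons coincide with contrastive explanations, and bound their number for decision trees. We also justify, by one induction, the output polynomial enumeration of shortest necessary reasons.
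\end{abstract}

\section{Introduction}

Two questions are commonly asked about a decision made by a classifier: which characteristics of the instance are enough to force it, and which ones must change to overturn it. Minimal answers to the first are called \emph{sufficient reasons}, PI explanations~\cite{SCD18} or abductive explanations~\cite{INM19}. Minimal answers to the second are called \emph{necessary reasons}~\cite{DJ22} or contrastive explanations~\cite{INAM20}. Both can be read off one formula, the \emph{complete reason} of Darwiche and Hirth~\cite{DH20}, which Darwiche and Marquis~\cite{DM21} expressed using universal literal quantification.

Suppose, for example, that a lender requires an income ($i$) or a guarantor ($g$), and also requires a clean history ($h$) when the loan is big ($b$). An applicant with characteristics $i,g,h,b$ is approved, and the complete reason is $(i\vee g)\wedge h$. Its prime implicants $\{i,h\}$ and $\{g,h\}$ are the sufficient reasons. Its prime implicates $\{i,g\}$ and $\{h\}$ are the necessary reasons.

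The central result of Darwiche and Ji~\cite[Propositions~7 and~8]{DJ22} gives the complete reasons of a decision graph in closed form, as monotone, $\vee$-decomposable circuits. A feature may be tested repeatedly on a path, as happens with numeric features, and this accounts for much of their proof. They establish rules for quantifying literals, two distribution laws, a third law for disjunctions over nested sets of states, and two lemmas on positive circuits (their Propositions~1, 2 and~5 and Lemmas~2 and~3). They then treat graphs without repeated tests, amend the argument in two places to allow repetition, and check decomposability separately. Later work builds on the closed form~\cite{D23,JD23,JD26}, and we know of no other proof of it.

We will prove this result from the definitions in two steps. First, expanding the quantifier gives one clause for each instance of another class. The clause lists the characteristics that must be given up to reach that instance. Second, we view each edge of the graph as \emph{eliminating} the states on its sibling edges. To follow a path, one has to give up the characteristics it eliminates and no others, and the closed form records exactly these. It is $\vee$-decomposable because a path cannot eliminate a state twice. Repeated tests need no separate treatment.

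Reading explanations off paths is an established idea, and two works are closest to ours. Audemard et al.~\cite[Proposition~6]{ABB21} obtained the contrastive explanations of a Boolean decision tree by intersecting its path clauses with the instance. Huang et al.~\cite[Proposition~5]{HIIM21} reduced the explanations of a decision graph to reachability, with a proof sketch. They attach a feature to every edge that disagrees with the instance, so a feature can occur several times on a path, and the corresponding circuit need not be $\vee$-decomposable. Our first step is a clausal form of known semantics for complete reasons; see~\cite[Proposition~9]{DJ22} and~\cite[Proposition~5]{JD23}.\footnote{Clauses that list the differences between objects of different classes also make up the discernibility functions of rough set theory, which go back to~\cite{SR92}. The states that remain feasible along a path are used in~\cite{JD26} to describe and construct graphs with repeated tests.} Our contribution is the short derivation of the exact closed form together with its decomposability. We do not assume any of the cited results.

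The main result is Proposition~\ref{prop:closed}, and its proof depends only on Proposition~\ref{prop:expand}. We will then recover the results of~\cite{DJ22} on congruent decisions, contrastive explanations, decision trees and shortest necessary reasons. The appendix contains all proofs.

\section{Discrete Formulas and Their Implicates}

We fix finitely many variables, each with a finite set of at least two \emph{states}. Distinct variables have distinct states. A \emph{formula} is built from states and the constants $\top,\bot$ using $\neg,\wedge,\vee$. A set $\sigma$ of states for distinct variables is a \emph{term} when read as a conjunction, and a \emph{clause} when read as the disjunction $\bigvee\sigma$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

An \emph{instance} $\omega$ is a term with a state $\omega[X]$ for every variable $X$. It makes its own states true and all others false. It is a \emph{model} of $\Delta$ if it makes $\Delta$ true, written $\omega\models\Delta$, and a \emph{counter-model} otherwise. Implication ($\models$) and equivalence ($\equiv$) have their usual meanings. A \emph{class formula} is one whose models are the instances in some class. The \emph{conditioning} $\Delta|\rho$ on a term $\rho$ replaces the states in $\rho$ by $\top$ and the other states of their variables by $\bot$.

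An \emph{NNF} is a circuit of $\wedge$-nodes and $\vee$-nodes over constants, states and negated states. It is \emph{monotone} if it has no negations and mentions at most one state of each variable. It is \emph{$\vee$-decomposable} if no two children of an $\vee$-node mention a common variable. A clause $\sigma$ is an \emph{implicate} of $\Delta$ if $\Delta\models\bigvee\sigma$. An implicate is \emph{prime} if it is minimal under inclusion, and \emph{shortest} if it has minimum size.\footnote{The syntax in~\cite{DJ22} also allows negated states in clauses, but the results on implicates there must be read for clauses of states: for ternary $X$, the clause $\neg x_2$ is an inclusion-minimal implicate of $x_1$. One can instead allow negated states and call an implicate prime when it is logically strongest, as in~\cite{JD23}. This gives the same prime implicates for monotone NNFs; see the remark after Lemma~\ref{lem:mono}. Propositions~\ref{prop:expand} and~\ref{prop:closed} do not depend on the choice.}

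\section{Quantifying the States of an Instance}

The following operator is due to~\cite{DM21} and was studied for discrete variables in~\cite{DJ22}.

\begin{definition}\label{def:forall}
If variable $X$ has states $x_1,\ldots,x_n$, then
\[
\forall x_i\cdot\Delta=(\Delta|x_i)\wedge\bigwedge_{j\neq i}(x_i\vee\Delta|x_j).
\]
For a term $\gamma$, we obtain $\forall\gamma\cdot\Delta$ by quantifying its states one after another. If instance $\delta$ satisfies class formula $\Delta$, we call $\forall\delta\cdot\Delta$ the `complete reason' for the decision on $\delta$.
\end{definition}

This definition has a conjunct for each state of $X$, and the conjunct has $x_i$ as an extra disjunct when that state differs from $x_i$. Applying it to every variable gives a conjunct for each instance.

\begin{proposition}\label{prop:expand}
For every formula $\Delta$ and instance $\delta$,
\begin{equation}\label{eq:expand}
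\forall\delta\cdot\Delta\;\equiv\;\bigwedge_{\omega\not\models\Delta}\ \bigvee(\delta\setminus\omega),
\end{equation}
where $\omega$ ranges over the counter-models of $\Delta$.
\end{proposition}

In particular, neither the order of quantification nor the syntax of $\Delta$ matters. In the lending example, each rejected applicant lacks $h$ or lacks both $i$ and $g$. Moreover, either change alone causes a rejection, so Equation~\ref{eq:expand} reduces to $(i\vee g)\wedge h$.

\section{The Closed Form for Decision Graphs}

A \emph{decision graph} is a finite directed acyclic graph in which all nodes are reachable from a root. Its leaves are labeled with classes. An internal node $T$ \emph{tests} a variable $X$ and has edges $\edge{X}{S_1}{T_1},\ldots,\edge{X}{S_n}{T_n}$, where the $S_j$ are nonempty, pairwise disjoint sets of states of $X$. We name a graph by its root, and a \emph{path} is a sequence of edges from the root to a leaf.

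As in~\cite{DJ22}, decision graphs are assumed to have the \emph{weak test-once property}: on each path, the first test of $X$ partitions all states of $X$, and each later test of $X$ partitions the set chosen at the preceding one. An instance $\omega$ \emph{follows} a path if $\omega[X]\in S_j$ for each edge $\edge{X}{S_j}{T_j}$ on it. An instance that starts at the root always has exactly one edge to take. It therefore follows exactly one path, whose leaf gives its class.

\begin{definition}[\cite{DJ22}]\label{def:circuits}
Fix a class $c$ and an instance $\delta$. At a leaf $T$, the NNFs $\Delta^c[T]$ and $\Gamma^c[T]$ are both $\top$ if $T$ has class $c$, and both $\bot$ otherwise. At a node $T$ with edges $\edge{X}{S_j}{T_j}$,
\[
\Delta^c[T]=\bigwedge_j\Bigl(\Delta^c[T_j]\vee\bigvee_{x_i\notin S_j}x_i\Bigr),
\qquad
\Gamma^c[T]=\bigwedge_j\bigl(\Gamma^c[T_j]\vee\ell_j\bigr).
\]
Here $x_i$ ranges over states of $X$, and $\ell_j$ is $\delta[X]$ if $\delta[X]\in\bigcup_{k\neq j}S_k$ and is $\bot$ otherwise.
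\end{definition}

The NNF $\Gamma^c[T]$ has one conjunction per internal node and one disjunction per edge, so its size is linear in that of the graph. We can now state the main result, which comprises Propositions~6, 7 and~8 of~\cite{DJ22}.

\begin{proposition}\label{prop:closed}
For a decision graph $T$, the models of $\Delta^c[T]$ are the instances in class $c$. If $\delta$ is such an instance, then $\Gamma^c[T]$ is monotone, $\vee$-decomposable and equivalent to the complete reason $\forall\delta\cdot\Delta^c[T]$.
\end{proposition}

The proof rests on the following notion.

\begin{definition}\label{def:elim}
An edge $\edge{X}{S_j}{T_j}$ `eliminates' the states $\bigcup_{k\neq j}S_k$ on the other edges leaving its node. We write $\elim(\pi)$ for the set of states eliminated by the edges of path $\pi$.
\end{definition}

Thus $\ell_j$ is the state of $\delta$ which edge $j$ eliminates, if there is one. Let $P$ be the set of paths that end in a class other than $c$. Multiplying out the closed form gives
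\begin{equation}\label{eq:paths}
\Gamma^c[T]\;\equiv\;\bigwedge_{\pi\in P}\ \bigvee\bigl(\delta\cap\elim(\pi)\bigr).
\end{equation}
We arrive at the same CNF from Equation~\ref{eq:expand} if we group the counter-models by the path they follow and keep the smallest clause of each group.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[font=\small,
  test/.style={rectangle,draw},
  leaf/.style={circle,draw,inner sep=1.5pt}]
\node[test] (T) at (0,0) {$T:X$};
\node[test] (B) at (3,0) {$B:Y$};
\node[test] (D) at (6,0) {$D:X$};
\node[test] (A) at (3,-1.4) {$A:Z$};
\node[leaf] (p) at (3,1.3) {$c_1$};
\node[leaf] (q) at (8.3,0) {$c_2$};
\node[leaf] (r) at (2,-2.6) {$c_1$};
\node[leaf] (s) at (4,-2.6) {$c_3$};
\draw[-latex] (T) -- node[above] {$x_2,x_3$} (B);
\draw[-latex] (T) -- node[below left] {$x_1$} (A);
\draw[-latex] (B) -- node[right] {$y_1$} (p);
\draw[-latex] (B) -- node[above] {$y_2$} (D);
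\draw[-latex] (D) -- node[above] {$x_2$} (q);
\draw[-latex] (D) -- node[below right] {$x_3$} (A);
\draw[-latex] (A) -- node[left] {$z_1$} (r);
\draw[-latex] (A) -- node[right] {$z_2$} (s);
\end{tikzpicture}
\caption{A decision graph that tests $X$ twice. Each box shows a node and the variable it tests.\label{fig:graph}}
\end{figure}

Consider the graph in Figure~\ref{fig:graph} and the instance $\delta=x_1y_1z_1$ in class $c_1$. Five instances lie outside this class, and they follow three paths:
\begin{center}
\begin{tabular}{llll}
\toprule
path $\pi$ & instances following $\pi$ & $\elim(\pi)$ & clause of $\pi$\\
\midrule
$T,A,c_3$ & $x_1y_1z_2,\ x_1y_2z_2$ & $x_2,x_3,z_1$ & $z_1$\\
$T,B,D,c_2$ & $x_2y_2z_1,\ x_2y_2z_2$ & $x_1,y_1,x_3$ & $x_1\vee y_1$\\
$T,B,D,A,c_3$ & $x_3y_2z_2$ & $x_1,y_1,x_2,z_1$ & $x_1\vee y_1\vee z_1$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the clause is $\delta\setminus\omega$ for the first instance $\omega$ listed. The complete reason is $z_1\wedge(x_1\vee y_1)$. Both edges of $D$ disagree with $\delta$, yet neither eliminates $x_1$, which was already eliminated at the root. This keeps $x_1$ out of $\Gamma^{c_1}[B]$ and makes the disjunction $\Gamma^{c_1}[B]\vee x_1$ decomposable.

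\subsection{Numeric Features and Targeted Classes}

Numeric features are handled in~\cite{DJ22} by taking the intervals between thresholds as states, so that each test splits the intervals that are still possible. Proposition~\ref{prop:closed} covers the resulting weak test-once graphs. It also covers the closed form in~\cite{DJ22} for why an instance is \emph{not} in a class $c^\star$, since we can first merge all other classes into one.

\section{Necessary Reasons and Contrastive Explanations}

We next read Propositions~9, 11 and~15 of~\cite{DJ22} off the two CNFs above. The first notion below is from~\cite{DJ22} and the second is from~\cite{INAM20}.

\begin{definition}
Suppose instance $\delta$ satisfies class formula $\Delta$. An instance $\delta^\star$ is `congruent' to $\delta$ if the term $\delta\cap\delta^\star$ implies $\Delta$. A `contrastive explanation' is a set $\gamma\subseteq\delta$ which is minimal subject to $\delta\setminus\gamma\not\models\Delta$.
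\end{definition}

\begin{proposition}\label{prop:contrastive}
Suppose instance $\delta$ satisfies class formula $\Delta$. The models of $\forall\delta\cdot\Delta$ are the instances congruent to $\delta$, and its prime implicates are the contrastive explanations.
\end{proposition}

This holds for every classifier. For decision graphs, we can also locate the prime implicates on paths. Counting them by paths, in the case of trees, goes back to~\cite{HIIM21,ABB21}.

\begin{proposition}\label{prop:tree}
If decision graph $T$ puts instance $\delta$ in class $c$, then the prime implicates of the complete reason are the minimal sets among $\delta\cap\elim(\pi)$, $\pi\in P$. If $T$ is a tree with $L$ leaves of classes other than $c$, there are at most $L$ of them.
\end{proposition}

In Figure~\ref{fig:graph}, the necessary reasons for the decision on $x_1y_1z_1$ are $\{z_1\}$ and $\{x_1,y_1\}$. The clause of the third path is not minimal.

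\section{Computing Shortest Necessary Reasons}

We finally turn to Algorithm~1 of~\cite{DJ22}. It applies to any monotone, $\vee$-decomposable NNF, whether or not it comes from a decision graph. The algorithm evaluates the following recursion, in which we also allow constants. The product of two families is $F\times G=\{\sigma\cup\tau\mid\sigma\in F,\ \tau\in G\}$.
\begin{center}
\begin{tabular}{lll}
\toprule
$\alpha$ & $\iml(\alpha)$ & $\snr(\alpha)$\\
\midrule
$\top$ & $\infty$ & $\emptyset$\\
$\bot$ & $0$ & $\{\emptyset\}$\\
state $x$ & $1$ & $\{\{x\}\}$\\
$\alpha_1\vee\cdots\vee\alpha_k$ & $\sum_i\iml(\alpha_i)$ & $\snr(\alpha_1)\times\cdots\times\snr(\alpha_k)$\\
$\alpha_1\wedge\cdots\wedge\alpha_k$ & $\min_i\iml(\alpha_i)$ & $\bigcup\{\snr(\alpha_i)\mid\iml(\alpha_i)=\iml(\alpha)\}$\\
\bottomrule
\end{tabular}
\end{center}
A linear pass first computes $\iml$ at all nodes. If its value at the root is $\infty$, there are no implicates to list. Otherwise $\snr$ is evaluated from the root with caching, and a conjunction calls only the children that enter its union.

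\begin{proposition}\label{prop:snr}
Suppose a monotone, $\vee$-decomposable NNF has $N$ nodes, $E$ edges and $M\geq1$ shortest implicates. The above procedure returns exactly these implicates, in $O(M\cdot E)$ time and $O(M\cdot N)$ space.\footnote{As in the analysis of~\cite{DJ22}, storing an implicate, joining two implicates and inserting one into a set each count as one unit. With $n$ variables, bit vectors kept in tries implement each unit at cost $O(n)$.}
\end{proposition}

Our proof replaces the three steps in~\cite[Propositions~12--14]{DJ22} by one induction, with no pruned circuit or conversion to CNF. The gain here is modest, and the idea of bounding each intermediate set by the output is theirs.

\section{Conclusion}

We derived the closed-form complete reasons of decision graphs by comparing a CNF indexed by instances with a CNF indexed by paths. Each part of the result reflects a simple fact about paths. The closed form is correct because any choice of surviving states follows the path, and it is $\vee$-decomposable because no state is eliminated twice. The two CNFs also identify necessary reasons with contrastive explanations and bound their number for decision trees.

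\appendix

\section{Proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:expand}]
We show by induction on the size of a term $\gamma$ that
\[
\forall\gamma\cdot\Delta\;\equiv\;\bigwedge_\rho\Bigl(\Delta|\rho\;\vee\;\bigvee(\gamma\setminus\rho)\Bigr),
\]
where $\rho$ ranges over the terms with the same variables as $\gamma$. This is trivial for $\gamma=\emptyset$. Let $x_i$ be a state of a variable $X$ outside $\gamma$. Conditioning on a state of $X$ preserves equivalence and does not affect $\bigvee(\gamma\setminus\rho)$, so Definition~\ref{def:forall} gives
\[
\forall x_i\cdot\forall\gamma\cdot\Delta\;\equiv\;
\bigwedge_j\bigwedge_\rho\Bigl(\Delta|(\rho\cup\{x_j\})\;\vee\;\bigvee(\gamma\setminus\rho)\;\vee\;\bigvee(\{x_i\}\setminus\{x_j\})\Bigr).
\]
This is the claim for $\gamma\cup\{x_i\}$. When $\gamma=\delta$, each $\rho$ is an instance, and $\Delta|\rho$ is true for models and false for counter-models. This leaves Equation~\ref{eq:expand}.
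\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:closed}]
Evaluate $\Delta^c$ under an instance, at a node on the path it follows. The conjuncts of the edges not taken are true, and the conjunct of the edge taken reduces to $\Delta^c[T_j]$. The root thus has the same value as the leaf, so the models of $\Delta^c[T]$ are the instances in class $c$.

Consider a path $\pi$ and a variable $X$. Let $R_0$ be the set of all states of $X$, and let $R_1,\ldots,R_m$ ($m\geq0$) be the sets chosen by $\pi$ at its successive tests of $X$. By the weak test-once property, $R_0\supseteq\cdots\supseteq R_m\neq\emptyset$ and the $i$th choice eliminates $R_{i-1}\setminus R_i$. The surviving states of $X$ are therefore $R_m$, and we have:
\begin{itemize}
\item[(a)] an instance follows $\pi$ iff it has no state in $\elim(\pi)$;
\item[(b)] every variable has a state outside $\elim(\pi)$;
\item[(c)] no state is eliminated by two edges of $\pi$.
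\end{itemize}

\emph{Equivalence.} In $\Gamma^c[T]$, distribute each $\ell_j$ over the conjunction below it, working up from the leaves. A leaf of class $c$ starts with no clause, any other leaf starts with the empty clause, and each edge adds the state of $\delta$ it eliminates, if any. This gives Equation~\ref{eq:paths}.

The counter-models of $\Delta^c[T]$ are the instances that follow a path in $P$. If $\omega$ follows $\pi$, then by~(a)
\[
\delta\setminus\omega\;\supseteq\;\delta\cap\elim(\pi).
\]
Equality holds for the instance obtained from $\delta$ by replacing each eliminated state with a surviving one. This instance exists by~(b) and follows $\pi$ by~(a). Hence the clauses of Equation~\ref{eq:expand} for the instances following $\pi$ are together equivalent to $\bigvee(\delta\cap\elim(\pi))$. Conjoining over $\pi\in P$ gives $\forall\delta\cdot\Delta^c[T]\equiv\Gamma^c[T]$.

\emph{Form.} The NNF $\Gamma^c[T]$ has no negations and mentions only states of $\delta$, so it is monotone. If the two sides of a disjunction $\Gamma^c[T_j]\vee\ell_j$ shared a variable $X$, then $\delta[X]$ would be eliminated by edge $j$ and by an edge below it. These two edges lie on a common path, contradicting~(c).
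\end{proof}

The main result is now proved. The remaining proofs use a classical property of monotone formulas (see, e.g.,~\cite{CH11}), which we verify for discrete variables.

\begin{lemma}\label{lem:mono}
A clause $\sigma$ is an implicate of a monotone NNF $\alpha$ iff $\alpha$ evaluates to false when its states in $\sigma$ are set to false and its other states are set to true.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mono}]
Take the states of $\alpha$ outside $\sigma$ and complete them to an instance $\omega$ disjoint from $\sigma$. This is possible since each variable has at least two states. Then $\omega$ falsifies $\bigvee\sigma$ and realizes the stated setting. Among the states of $\alpha$, any instance falsifying $\bigvee\sigma$ makes true only ones that $\omega$ makes true. Since $\alpha$ has no negations, it has a model falsifying $\bigvee\sigma$ iff $\omega$ is such a model.
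\end{proof}

\noindent\emph{Remark.} Suppose $\alpha$ implies a disjunction $C$ of states and negated states for distinct variables. Let $\sigma$ consist of the states of $\alpha$ that imply a disjunct of $C$. The instance $\omega$ above can be chosen to falsify $C$, so it falsifies $\alpha$, and we get $\alpha\models\bigvee\sigma\models C$. Allowing negated states therefore does not change the logically strongest implicates of $\alpha$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:contrastive}]
An instance $\delta^\star$ falsifies $\bigvee(\delta\setminus\omega)$ iff $\delta\cap\delta^\star\subseteq\omega$. By Equation~\ref{eq:expand}, it thus satisfies $\forall\delta\cdot\Delta$ iff no counter-model contains $\delta\cap\delta^\star$, that is, iff $\delta\cap\delta^\star\models\Delta$.

By Equation~\ref{eq:expand} and Lemma~\ref{lem:mono}, a clause is an implicate of $\forall\delta\cdot\Delta$ iff it contains $\delta\setminus\omega$ for some counter-model $\omega$. A set $\gamma\subseteq\delta$ satisfies $\delta\setminus\gamma\not\models\Delta$ iff some counter-model $\omega$ contains $\delta\setminus\gamma$, that is, iff $\gamma$ contains $\delta\setminus\omega$ for some counter-model $\omega$. The minimal members of both families are therefore the minimal sets $\delta\setminus\omega$.
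\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tree}]
By Proposition~\ref{prop:closed}, Equation~\ref{eq:paths} and Lemma~\ref{lem:mono}, a clause is an implicate of the complete reason iff it contains $\delta\cap\elim(\pi)$ for some $\pi\in P$. In a tree, $|P|=L$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:snr}]
We show by induction that $\snr(\alpha)$ is the set of shortest implicates of $\alpha$ and $\iml(\alpha)$ is their size, or $\infty$ if there are none. By Lemma~\ref{lem:mono}, shortest implicates contain only states of $\alpha$, and the cases of constants and states are immediate. The lemma also shows that the implicates of a conjunction are those of its conjuncts taken together, which gives the rule for $\wedge$. At a disjunction, decomposability splits any set $\sigma$ of states of $\alpha$ into disjoint parts $\sigma_i$, where $\sigma_i$ holds those occurring in $\alpha_i$. By the lemma, $\sigma$ is an implicate of $\alpha$ iff each $\sigma_i$ is an implicate of $\alpha_i$. The parts can be minimized independently, which gives the rule for $\vee$.

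Since $M\geq1$, the root has finite $\iml$. So does every node that is called, and hence its set $\snr$ is nonempty. Each node combines the sets of its called children one at a time, by unions or by products of nonempty families over disjoint variables. The result of either operation is at least as large as each operand. All sets that arise therefore have size at most $M$, the size at the root. With caching, each edge costs $O(M)$ time and each node takes $O(M)$ space.
\end{proof}

\end{document}
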